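# Sharp Suboptimality Bounds for Systems That Are Not Linearly Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamilton–Jacobi–Bellman equation of a control-affine diffusion with quadratic control cost can be made linear when the noise covariance is proportional to the control authority. This paper determines what linear equations can achieve without that proportionality. We assume smooth data, noise in every actuated direction, and either a finite horizon or a first exit problem with nondegenerate noise. Noise may also enter states that have no control channel. One linear system of two equations turns a subsolution and a supersolution at distance $L$ into a pair at distance at most $\Phi(L)+\eta$, for any $\eta>0$. The function $\Phi$ is explicit and does not depend on the dimension, drift or horizon. For finite horizon problems, the resulting bound $\Phi^k(L)$ after $k$ rounds is exactly optimal among schemes that build linear equations pointwise from earlier solutions and solve them to a prescribed positive tolerance. With unactuated noise, and costs in natural units, $(1+o(1))L/\log L+\log_2\log(1/\epsilon)+O(1)$ such rounds are necessary and sufficient in the worst case for an $\epsilon$-optimal controller.

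## I. INTRODUCTION

A logarithmic change of variable removes the nonlinearity of the Hamilton–Jacobi–Bellman (HJB) equation when the noise covariance $\Sigma$, the input matrix $G$ and the control penalty $R$ satisfy $\Sigma=\lambda GR^{-1}G^T$ [3], [4]. Leong, Horowitz and Burdick [1], [2] used this linearity to compute upper and lower bounds on the value function. Their upper bound is a stochastic control Lyapunov function (SCLF), and the distance between the bounds limits the suboptimality of its controller. They closed [1] by asking what limitations the matching condition imposes, and how much is lost on systems that violate it. One of their examples is noise in states without a control channel.

This paper answers that question for systems whose actuated directions are all noisy, so that
$$\alpha\Sigma\preceq\lambda GR^{-1}G^T\preceq\Sigma,\qquad 0\le\alpha<1.$$
The value $\alpha=0$ permits unactuated noise. Measure costs in units of $\lambda$, and start from a subsolution and a supersolution at distance at most $L$. Under the smoothness assumptions of Section II, $k$ linear solves on the original state space bring the distance below any number larger than $\Phi_\alpha^k(L)$, the $k$-th iterate of a scalar function. For $\alpha=0$ this function is
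$$\Phi_0(L)=w-1-\log w,\qquad w=\frac{L}{1-e^{-L}}.$$
A static feedback has excess cost at most that distance. A randomized controller with one bit of memory improves the bound to $\Phi_0(\Phi_\alpha^k(L))$, again up to an arbitrarily small slack.

Neither bound can be lowered, for any $\alpha$, $L$ or $k$, within the class of pointwise schemes defined in Section V. These schemes may solve any finite number of linear systems per round, of any size, to any fixed positive tolerance. The hard examples are smooth finite horizon problems with $2k+3$ states.

The closest work on mismatch is that of Chertkov [5]. Under $\lambda GR^{-1}G^T\preceq\Sigma$, he obtains a subsolution from one linear solve by adding fictitious actuators. The resulting gap contains a term that no choice of physical controller removes. An iterative path integral method without matching appears in [6], and mismatch in density steering is studied in [7], [8]. Fast convergence is known for policy iteration [9]–[11], mirror descent [12] and two-sided quasilinearization [13]. To our knowledge, those analyses give neither a global bound in terms of $\alpha$ and $L$ alone nor a matching lower bound for competing schemes.

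Several ideas used here have precedents. The quantity $e^{\Phi_\alpha}$ is Specht's extremal ratio of two power means [14]. Chen and Goldberg [15] iterate a sharp prophet inequality to bound the error of nested expectations in optimal stopping, and our upper bound has a similar form. Switching systems for HJB equations go back to Evans and Friedman [16], and Barles and Jakobsen [17] use the minimum of their components as a supersolution. Our hard examples adapt the recursive examples of Hoover and Keisler [18], combined with the resisting oracle method of Nemirovsky and Yudin [19].

Section II states the assumptions and defines $\Phi_\alpha$. Section III constructs the linear system and the controllers, and Section IV proves their guarantees. Section V proves optimality. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. BACKGROUND

### A. Notation

We write $|z|_S^2=z^TSz$. A function on the state space is *smooth* if it is infinitely differentiable, and it and each of its derivatives are bounded. The $k$-fold composition of $\Phi$ is $\Phi^k$.

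### B. The HJB Equation without Matching

Let $\omega$ be a standard Brownian motion. The system and its cost are
$$dx_t=(f(x_t)+G(x_t)u_t)\,dt+B(x_t)\,d\omega_t,$$
$$J(x,u)=\mathbb E\Big[\phi(x_T)+\int_0^T\big(q(x_t)+\tfrac12|u_t|_R^2\big)dt\Big].$$
Here $q,\phi\ge0$, $R\succ0$, $\Sigma=BB^T$, and $T$ is the first time the state reaches $\partial\Omega$. Two settings are considered.

- **(E) First exit.** $\Omega$ is the closure of a bounded domain with smooth boundary, and $\Sigma\succ0$ on $\Omega$.
- **(H) Finite horizon.** The first state is a clock $t$, and $\Omega$ is the product of $[0,H]$ with a Euclidean space or a flat torus. The symbol $\partial\Omega$ denotes the face $t=H$. The matrix $\Sigma$ may be singular.

Admissible controls are bounded and progressively measurable in some filtration for which $\omega$ is Brownian. Thus randomization is allowed, and $\mathbb ET<\infty$. Let $V^*=\inf_uJ(\cdot,u)$.

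**Assumption 1.** The functions $f,B,q,\phi$ are smooth, and $G=BK$ for a smooth matrix $K$. There are $\lambda>0$ and $\alpha\in[0,1)$ such that
$$\alpha I\preceq S:=\lambda KR^{-1}K^T\preceq I\quad\text{on }\Omega.$$

In setting (E), every system with smooth data satisfies this assumption with $\alpha=0$: take $K=B^T\Sigma^{-1}G$ and $\lambda$ small. The excluded case $S=I$ is linearly solvable.

Assumption 1 is in force throughout. Dividing $q,\phi,R$ by $\lambda$, we take $\lambda=1$. In the original units, a bound $\Phi_\alpha^k(L)$ reads $\lambda\Phi_\alpha^k(L/\lambda)$.

Define
$$\mathcal LV=f^T\nabla V+\tfrac12\operatorname{Tr}(\Sigma\nabla^2V),\qquad \mathcal F[V]=q+\mathcal LV-\tfrac12|B^T\nabla V|_S^2.$$
The HJB equation is $\mathcal F[V]=0$, with $V=\phi$ on $\partial\Omega$. A smooth $V$ defines the feedback $u_V=-R^{-1}G^T\nabla V$, whose closed loop generator is
$$\mathcal A_VN=\mathcal LN-(B^T\nabla V)^TS\,B^T\nabla N.$$
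Expanding squares gives
$$q+\tfrac12|u|_R^2+\mathcal LV+\nabla V^TGu=\mathcal F[V]+\tfrac12|u-u_V|_R^2,\tag{1}$$
$$\mathcal F[V+N]=\mathcal F[V]+\mathcal A_VN-\tfrac12|B^T\nabla N|_S^2.\tag{2}$$

### C. Upper and Lower Bounds

**Definition 2.** A *bracket* is a pair of smooth functions $(V^-,V^+)$ with
$$\mathcal F[V^+]\le0\le\mathcal F[V^-]\ \text{ on }\Omega,\qquad V^-\le\phi\le V^+\ \text{ on }\partial\Omega.$$
Its *width* is $\sup_\Omega(V^+-V^-)$.

**Proposition 3.** *Every bracket satisfies $V^-\le V^*\le J(\cdot,u_{V^+})\le V^+$.*

*Proof.* By (1) and Dynkin's formula,
$$J(x,u)=V(x)+\mathbb E\Big[(\phi-V)(x_T)+\int_0^T\big(\mathcal F[V]+\tfrac12|u-u_V|_R^2\big)dt\Big].$$
Apply this to $V^-$ with arbitrary $u$, and to $V^+$ with $u=u_{V^+}$. ∎

An initial bracket always exists. Take $V^-=0$ and let $V^+$ be the cost of any smooth feedback, which requires one scalar linear solve. If $q=0$ and $0\le\phi\le L$, the constants $(0,L)$ form a bracket.

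### D. Exponential Means

For $p\in[0,1]$, $\Gamma\ge0$ and $\sigma>0$, let
$$m_\sigma(p,\Gamma)=-\frac1\sigma\log\big(p+(1-p)e^{-\sigma\Gamma}\big),\qquad m_0(p,\Gamma)=(1-p)\Gamma.$$
As $p$ increases from $0$ to $1$, $m_\sigma$ decreases from $\Gamma$ to $0$. Define
$$\Phi_\alpha(\Gamma)=\max_{0\le p\le1}\big[m_\alpha(p,\Gamma)-m_1(p,\Gamma)\big].\tag{3}$$

**Proposition 4.** *We have $m_1\le m_\alpha$. The function $\Phi_\alpha$ is continuous and nondecreasing, and*
$$\Phi_\alpha(\Gamma)\le(1-\alpha)\min\{\Gamma,\ \Gamma^2/8\}.$$
*For $\Gamma>0$, $\Phi_0(\Gamma)=w-1-\log w$ with $w=\Gamma/(1-e^{-\Gamma})$.*

*Proof.* Let $\Lambda(\sigma)=-\sigma m_\sigma$. Its second derivative is the variance of a distribution on $\{0,\Gamma\}$, so $0\le\Lambda''\le\Gamma^2/4$. Since $m_\sigma=-\int_0^1\Lambda'(s\sigma)\,ds$, it follows that $0\le-\partial_\sigma m_\sigma\le\Gamma^2/8$.

Next, $\Lambda$ is nonincreasing, so $\alpha m_\alpha\le m_1$. This gives $m_\alpha-m_1\le(1-\alpha)\Gamma$. Continuity of $\Phi_\alpha$ is clear, and it is nondecreasing because $\partial_\Gamma m_\sigma$ is nonincreasing in $\sigma$.

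For $\alpha=0$, the expression in (3) is concave in $p$ and vanishes at both endpoints. Its maximizer satisfies $p+(1-p)e^{-\Gamma}=1/w$, which gives the formula. ∎

## III. LINEAR REFINEMENT OF THE HJB BOUNDS

Fix a bracket of width at most $L$ and a number $\Gamma>L$. In this section and the next, $m_\sigma(p)$ means $m_\sigma(p,\Gamma)$. The index $i$ ranges over $\{+,-\}$, and $j$ is the opposite sign.

### A. The Linear System

Set
$$X^+=V^+-\Gamma,\qquad X^-=V^-,\qquad g_i=X^j-X^i.$$
Then $g_+=-g_-\in[\Gamma-L,\Gamma]$, and $0\le\phi-X^i\le\Gamma$ on $\partial\Omega$.

Let $e_\sigma(y)=\int_0^ye^{\sigma s}ds$. This function has the sign of $y$ and increases in $y$. For $y\ne0$ it is strictly increasing in $\sigma$. With $\gamma=(1+\alpha)/2$, define the smooth rates
$$a_i=-\frac{\mathcal F[V^i]}{e_\gamma(g_i)}\ \ge0.\tag{4}$$
The linear system to be solved is
$$\begin{aligned}\mathcal A_{V^i}\,p^i+a_i(p^j-p^i)&=0&&\text{on }\Omega,\\ p^i&=m_\alpha^{-1}(\phi-X^i)&&\text{on }\partial\Omega.\end{aligned}\tag{5}$$

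Consider the process that uses the feedback $u_{V^i}$ in mode $i$ and leaves that mode at rate $a_i$. Along this process, any smooth solution of (5) is a bounded martingale. Hence the solution is unique and $0\le p^i\le1$.

A smooth solution exists. In setting (E) this follows from uniqueness, the Fredholm alternative and Schauder regularity [20, Ch. 6], since the coupling has order zero. In setting (H) it follows from the Feynman–Kac formula recalled in Section V-A.

### B. The New Bracket

Each mode supplies an upper and a lower candidate,
$$Y_\sigma^i=X^i+m_\sigma(p^i),\qquad\sigma\in\{\alpha,1\}.$$
They are combined by a smoothed minimum and a smoothed maximum. Since $\alpha<\gamma<1$, compactness shows that every sufficiently small $\delta\in(0,1)$ satisfies
$$e_\alpha(g+\delta)\le e_\gamma(g)\le e_1(g-\delta)\quad\text{whenever }\Gamma-L\le|g|\le\Gamma.\tag{6}$$

Fix such a $\delta$. Define $\chi$ by $\chi=0$ on $[0,\infty)$, $\chi'=1$ on $(-\infty,-\delta]$, and
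$$\chi'(y)=\frac1{1+e^{h(y)}},\qquad h(y)=-\frac1y-\frac1{y+\delta},\qquad-\delta<y<0.$$
The function $\chi$ is infinitely differentiable. Since $h'\ge1$,
$$\chi''\le-\chi'(1-\chi'),\qquad\min\{y,0\}\le\chi(y)\le\min\{y+\delta,0\}.\tag{7}$$
The refined pair is
$$\widetilde V^+=Y_\alpha^++\chi(Y_\alpha^--Y_\alpha^+),\qquad\widetilde V^-=Y_1^--\chi(Y_1^--Y_1^+).\tag{8}$$

### C. Controller Synthesis

Repeating (4)–(8) produces a hierarchy $(V_k^-,V_k^+)$. Any bracket yields two controllers without a further solve.

- The *static controller* is $u_{V^+}$.
- The *switching controller* starts in mode $-$. In mode $i$ it applies $u_{V^i}$, and it changes mode at the rate $b_i=-\mathcal F[V^i]/g_i\ge0$.

## IV. ANALYSIS

### A. Properties of the Refined Bounds

**Theorem 5.** *Let Assumption 1 hold in setting (E) or (H). Let $(V^-,V^+)$ be a bracket of width at most $L<\Gamma$, and let $\delta\in(0,1)$ satisfy (6). Then (8) is a bracket, and*
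$$V^-\le\widetilde V^-\le\widetilde V^+\le V^+,\qquad\widetilde V^+-\widetilde V^-\le\Phi_\alpha(\Gamma)+\delta.$$

*Proof. Step 1: residuals of the candidates.* Direct calculation gives, for $\sigma\ge0$,
$$m_\sigma''=\sigma(m_\sigma')^2,\qquad-m_\sigma'(p)(\bar p-p)=e_\sigma\big(m_\sigma(p)-m_\sigma(\bar p)\big).$$
Put $N=m_\sigma(p^i)$ and $Z=B^T\nabla N$. The chain rule and (5) yield
$$\mathcal A_{V^i}N=a_i\,e_\sigma\big(g_i+Y_\sigma^i-Y_\sigma^j\big)+\tfrac\sigma2|Z|^2.$$
The function $X^i$ differs from $V^i$ by a constant. Therefore (2) and (4) give
$$\mathcal F[Y_\sigma^i]=a_i\Big[e_\sigma\big(g_i+Y_\sigma^i-Y_\sigma^j\big)-e_\gamma(g_i)\Big]+\tfrac12Z^T(\sigma I-S)Z.\tag{9}$$
The last term is nonpositive for $\sigma=\alpha$ and nonnegative for $\sigma=1$. By (6),
$$\begin{aligned}\mathcal F[Y_\alpha^i]&\le0&&\text{where }Y_\alpha^i\le Y_\alpha^j+\delta,\\ \mathcal F[Y_1^i]&\ge0&&\text{where }Y_1^i\ge Y_1^j-\delta.\end{aligned}\tag{10}$$

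*Step 2: combining the modes.* Let $Y,\bar Y$ be smooth, and let $\kappa$ be a twice differentiable scalar function. Put $y=\bar Y-Y$ and $w=\kappa'(y)$. Then
$$\mathcal F[Y+\kappa(y)]=(1-w)\mathcal F[Y]+w\mathcal F[\bar Y]+\tfrac12w(1-w)|B^T\nabla y|_S^2+\tfrac12\kappa''(y)|B^T\nabla y|^2.\tag{11}$$

For $\widetilde V^+$, take $Y=Y_\alpha^+$, $\bar Y=Y_\alpha^-$ and $\kappa=\chi$. The weight $1-w$ is positive only where $Y<\bar Y+\delta$, and $w$ is positive only where $\bar Y<Y$. By (10), the first two terms of (11) are nonpositive. The last two have nonpositive sum, by $S\preceq I$ and (7). Thus $\mathcal F[\widetilde V^+]\le0$.

For $\widetilde V^-$, take $Y=Y_1^-$, $\bar Y=Y_1^+$ and the convex function $\kappa(y)=-\chi(-y)$. Now $1-w$ is positive only where $Y>\bar Y-\delta$, and $w$ is positive only where $\bar Y>Y$. All four terms of (11) are nonnegative. Thus $\mathcal F[\widetilde V^-]\ge0$.

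*Step 3: boundary values and width.* From (7) and $0\le m_\sigma\le\Gamma$,
$$\min_iY_\alpha^i\le\widetilde V^+\le Y_\alpha^+\le V^+,\qquad V^-\le Y_1^-\le\widetilde V^-\le\max_iY_1^i.\tag{12}$$
On $\partial\Omega$ we have $Y_1^i\le Y_\alpha^i=\phi$. Hence (8) is a bracket, and Proposition 3 gives $\widetilde V^-\le\widetilde V^+$. Finally, (7) implies $\widetilde V^-\ge Y_1^+-\delta$, so
$$\widetilde V^+-\widetilde V^-\le m_\alpha(p^+)-m_1(p^+)+\delta\le\Phi_\alpha(\Gamma)+\delta.\qquad∎$$

**Corollary 6.** *Start from a bracket of width at most $L$, and let $k\ge1$ and $\eta>0$. The parameters of $k$ refinements can be chosen, depending only on $\alpha,L,k,\eta$, so that on $\Omega$*
$$0\le J(\cdot,u_{V_k^+})-V^*\le V_k^+-V_k^-\le\Phi_\alpha^k(L)+\eta.$$

*Proof.* At each step take $\Gamma$ close to the current bound on the width, and take $\delta$ small. Apply Theorem 5, the continuity of $\Phi_\alpha$, and Proposition 3. ∎

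### B. The Upper Bounds Are SCLFs

**Corollary 7.** *In setting (E), let the target $\mathcal T$ be a union of components of $\partial\Omega$. Suppose that $q>0$ on $\Omega$, that $\phi\ge\phi_0>0$ on $\partial\Omega\setminus\mathcal T$, and that $V_0^+=\phi=0$ on $\mathcal T$. Then every $V=V_k^+$ is an SCLF for $\mathcal T$: it vanishes exactly on $\mathcal T$, is positive elsewhere, and satisfies $\mathcal A_VV\le-q$. Under $u_V$, the state exits through $\mathcal T$ with probability at least $1-V(x)/\phi_0$.*

*Proof.* We have $J(\cdot,u_V)\le V\le V_0^+$, and $J(\cdot,u_V)$ is nonnegative everywhere and positive off $\mathcal T$. Identity (1) gives the generator inequality. The last claim follows from $\phi_0\,\mathbb P(x_T\notin\mathcal T)\le J(x,u_V)$. ∎

### C. Cost of the Switching Controller

**Proposition 8.** *For a bracket of width at most $L<\Gamma$, the switching controller has cost at most $V^*+\Phi_0(\Gamma)$.*

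*Proof.* For the analysis only, carry out (4)–(5) with $\alpha=\gamma=0$, so that $a_i=b_i$. By (1) and (5),
$$q+\tfrac12|u_{V^i}|_R^2+\mathcal A_{V^i}Y_0^i+b_i(Y_0^j-Y_0^i)=\mathcal F[V^i]+b_ig_i=0.$$
Also $Y_0^i=\phi$ on $\partial\Omega$. By Dynkin's formula, the cost of the switching controller is $Y_0^-$.

The proof that $\widetilde V^-$ is a lower bound uses only the right inequality in (6). That inequality holds for $\gamma=0$ and small $\delta$. Hence (12) gives $V^*\ge Y_1^-$. The excess cost is therefore at most $m_0(p^-)-m_1(p^-)\le\Phi_0(\Gamma)$. ∎

### D. Inexact Solutions

**Proposition 9.** *In setting (H), let smooth functions $p^i$ satisfy both lines of (5) with uniform error at most $\nu$. There are $C,C',\nu_0>0$, depending only on $\alpha,\Gamma,H$, such that for $\nu\le\nu_0$ the functions*
$$\widetilde V^\pm\pm C\nu(1+H-t)$$
*form a bracket of width at most $\Phi_\alpha(\Gamma)+\delta+C'\nu$.*

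*Proof.* Dynkin's formula shows that $p^i$ lies within $\nu(1+H)$ of $[0,1]$. For small $\nu$, the formulas for $m_\alpha$ and $m_1$ extend to this interval with a common Lipschitz constant. The right side of (9) gains the product of $m_\sigma'(p^i)$ and the residual, which is $O(\nu)$.

Thus the differential inequalities, boundary inequalities and width estimate in Theorem 5 hold up to $O(\nu)$. Adding $c(1+H-t)$ to a function lowers $\mathcal F$ by $c$ and raises the boundary value by $c$. The stated corrections therefore restore both inequalities of Definition 2. ∎

## V. OPTIMALITY OF THE HIERARCHY

### A. Pointwise Schemes

This section uses setting (H). Consider linear systems for a vector function $\Psi$ of the form
$$f^T\nabla\Psi+\tfrac12\operatorname{Tr}\big(AB^T\nabla^2\Psi B\big)+\sum_rD_r(B^T\nabla\Psi)_r+C\Psi+c=0,\qquad\Psi|_{\partial\Omega}=\psi.\tag{13}$$
Derivatives act componentwise. The matrices $D_r(x)$ and $C(x)$ couple the components. The uniformly positive definite matrix $A(x)$ allows the noise covariance to be modified. System (5) is of this form, with $A=I$.

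For smooth coefficients, the solution is given by the Feynman–Kac formula
$$\Psi(x)=\mathbb E\Big[\Pi_T\psi(x_T)+\int_0^T\Pi_t\,c(x_t)\,dt\Big],$$
where
$$dx=f\,dt+BA^{1/2}d\omega,\qquad d\Pi=\Pi\Big(C\,dt+\sum_rD_r(A^{-1/2}d\omega)_r\Big),\qquad\Pi_0=I.$$
By differentiability of stochastic equations with respect to their data [21, Ch. 2], this is the unique smooth solution, and it depends smoothly on parameters. When $c=0$, it is bounded by $\sup|\psi|$ times a constant independent of $\psi$.

A count of linear solves is meaningful only if the work between solves is restricted. We require that work to be pointwise. The *record* of $\Psi$ at $x$ is
$$\big(\Psi,\ f^T\nabla\Psi,\ B^T\nabla\Psi,\ B^T\nabla^2\Psi B\big)(x).$$
It contains every derivative of $\Psi$ that occurs in the HJB equation.

**Definition 10.** A *$k$-round pointwise scheme* may depend arbitrarily on $\Omega,f,B,K,R,q$ and on an initial pair $(V_0^-,V_0^+)$. It must handle every smooth $\phi\ge0$ for which that pair is a bracket. It fixes a tolerance $\nu>0$ and proceeds as follows.

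1. In each round it specifies a fixed finite collection of systems (13). Their coefficients at $x$ are infinitely differentiable functions of $x$ and of the records at $x$ from earlier rounds. Their boundary values are infinitely differentiable functions of the same arguments and of $\phi(x)$.
2. For each system, the solver may return any smooth function whose residual and boundary error are uniformly at most $\nu$.
3. After $k$ rounds it reports, at each $x$, an interval containing $V^*(x)$. The interval is determined by $x$ and the records at $x$.
4. It also supplies an admissible controller with a well-posed closed loop. The controller may use randomization, the past trajectory, and the records along that trajectory.

The linear equations of the logarithmic transformation, of policy iteration, and of the control completion in [5] are all formed as in item 1.

**Theorem 11.** *Let $0\le\alpha<1$, $L>0$, $k\ge1$ and $\eta>0$.*

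*(a) For every system in setting (H) that satisfies Assumption 1, and every initial bracket of width at most $L$, some $k$-round pointwise scheme guarantees*
$$\text{interval length}\le\Phi_\alpha^k(L)+\eta,\qquad\text{excess cost}\le\Phi_0(\Phi_\alpha^k(L))+\eta.$$

*(b) There is such a system, with $2k+3$ states, $q=0$, initial bracket $(0,L)$ and an initial state $x_0$, for which the following holds. For every $k$-round pointwise scheme, each of the inequalities*
$$\text{interval length}\ge\Phi_\alpha^k(L)-\eta,\qquad\text{excess cost}\ge\Phi_0(\Phi_\alpha^k(L))-\eta$$
*holds at $x_0$ for some smooth $\phi$ with $0\le\phi\le L$ and some permitted solver outputs.*

*Proof of (a).* Iterate Proposition 9, with $\Gamma$ close to the current bound on the width and with $\delta,\nu$ small. Each bracket is a function of $x$ and the values of earlier solutions at $x$. By the chain rule, the coefficients of (5) are functions of $x$ and the records. The denominators and the arguments of logarithms stay bounded away from zero, so the formulas extend smoothly to arguments that do not occur. Report the last bracket, and use the controller of Proposition 8. ∎

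The rest of this section proves (b). The idea is to build a terminal cost with nested layers, so that each round reveals only one more layer.

### B. The Hard System

The state is $x=(t,z_1,\dots,z_{k+1})$, with $H=k+1$ and $x_0=0$. Each block $z_j$ lies in the two-dimensional torus, represented by $[-\frac12,\frac12)^2$. Let $t_j=k+1-j$. Fix a smooth function $\beta$ that is positive on $(0,1)$ and zero elsewhere. Set
$$dz_j=\beta(t-t_j)(Ku\,dt+d\omega),\qquad K=\operatorname{diag}(1,\sqrt\alpha),\qquad R=I,\qquad q=0.$$
Then $S=\operatorname{diag}(1,\alpha)$. Only $z_j$ moves during $[t_j,t_{j-1}]$, so $z_{k+1}$ moves first and $z_1$ moves last.

Let $\rho$ be smooth and compactly supported in the open square. Let $h_1,\dots,h_{k+1}$ be smooth functions of period one. All these functions take values in $[0,1]$. Let $N_1,\dots,N_{k+1}$ be positive integers, and put
$$\xi(\theta)=\big(\cos(\pi\theta/2),\ \sin(\pi\theta/2)\big).$$

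A *seed of level $j$* is a smooth function $\theta_j$ of $(z_{j+1},\dots,z_{k+1})$ with values in $[0,1]$. It determines seeds of lower levels and a smooth terminal cost by
$$\theta_{i-1}=\rho(z_i)\,h_i\big(N_i\,\xi(\theta_i)^Tz_i\big)\quad(i=j,\dots,1),\qquad\phi=L\theta_0.\tag{14}$$
If $\theta_i=0$, the oscillation in (14) is along the first coordinate of $z_i$, which is easy to steer. If $\theta_i=1$, it is along the second, which is harder or impossible to steer.

### C. Each Round Reveals One Layer

**Lemma 12.** *Fix a $k$-round pointwise scheme, the functions $\rho,h_1,\dots,h_k$, and a number $N_*$. There are integers $N_1,\dots,N_k\ge N_*$ such that, for all seeds of level $k$, permitted solver outputs can be chosen whose records on $\{t\le1\}$ do not depend on the seed.*

*Proof.* By induction on $j$, we choose $N_j$ and a smooth function $\Theta_j(x,\theta)$, $\theta\in[0,1]$, with two properties.

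- $\Theta_j$ does not depend on $\theta$ when $t\le t_j+\frac14$.
- For every seed of level $j$, the functions $\Theta_i(x,\theta_i)$, $i\le j$, are permitted outputs of the first $j$ rounds.

Since $t_i\ge1$ for $i\le k$, this proves the lemma.

*Reduction to constant seeds.* For $t\ge t_j$, records involve derivatives only in $t,z_1,\dots,z_j$, and $\theta_j$ does not depend on these variables. For $t\le t_j$, the proposed outputs do not depend on $\theta_j$ at all. Hence the records, coefficients, residuals and boundary errors at a point $(t,z)$ equal those for the constant seed with value $\theta_j(z)$. It suffices to check the second property for constant seeds.

*The exact solution in round $j$.* Suppose the construction is complete through $j-1$. We treat one system of round $j$; a sufficiently large $N_j$ will serve all of them. For a constant seed $\vartheta$ of level $j-1$, let $U(x,\vartheta)$ be its exact solution, which is smooth in $(x,\vartheta)$. By the first property, the coefficients of this system on $\{t\le t_{j-1}\}$ are the same for every seed of level $j-1$.

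Now take a constant seed $\theta$ of level $j$, and let $U^\theta$ be the exact solution. For $t\ge t_{j-1}$ the block $z_j$ is only a parameter. Uniqueness gives
$$U^\theta(t_{j-1},z)=U\big(t_{j-1},z,\ \rho(z_j)h_j(N_j\xi(\theta)^Tz_j)\big).$$
Let $\bar U$ solve the same system on $\{t\le t_{j-1}\}$ with the averaged terminal value
$$\bar U(t_{j-1},z)=\int_0^1U\big(t_{j-1},z,\rho(z_j)h_j(s)\big)\,ds.$$
This function depends on neither $\theta$ nor $N_j$. The difference $E=U^\theta-\bar U$ solves the homogeneous system, and
$$E(t_{j-1},z)=\sum_{r\ne0}c_r(z)\exp\big(2\pi\mathrm i\,rN_j\,\xi(\theta)^Tz_j\big).\tag{15}$$
Here $c_r$ are the Fourier coefficients in $s$ of the integrand above. They do not depend on $\theta$ or $N_j$, and their $C^1$ norms are summable. For $r\neq0$ they vanish when $z_j$ is outside the support of $\rho$.

*The difference is small.* We claim that $E\to0$ as $N_j\to\infty$, uniformly in $z$, $\theta$ and $t\in W:=[t_j+\frac14,t_j+\frac12]$.

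On $[t_j,t_{j-1}]$, regard the system as one in $(t,z_j)$, with the other blocks as parameters in a compact set. The Feynman–Kac bound shows that $E$ is bounded independently of $N_j$. Near $W$ the principal part is scalar and uniformly parabolic. Interior estimates [22, Ch. VII] therefore bound $\nabla_{z_j}E$ on $W$, uniformly in $N_j$ and all parameters.

Let $\varphi$ be a smooth vector function of $z_j$, and let $t\in W$. Solve the adjoint system forward from $\varphi$ at time $t$, and let $\widetilde\varphi$ be its value at time $t_{j-1}$. After time reversal the adjoint again has the form (13). Thus $\widetilde\varphi$ is bounded in $C^1$, uniformly in $t$ and the parameters, and it does not depend on $N_j$. Duality and one integration by parts in (15) give
$$\int\varphi^TE(t,z)\,dz_j=\int\widetilde\varphi^TE(t_{j-1},z)\,dz_j=O(1/N_j).$$
Together with the gradient bound and the Arzelà–Ascoli theorem, this proves the claim.

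*The solver's output.* Choose a smooth function $\zeta(t)$ that is zero to the left of $W$ and one to the right of $W$. Define
$$\Theta_j(x,\theta)=\begin{cases}\bar U+\zeta(t)E,&t\le t_{j-1},\\ U^\theta,&t\ge t_{j-1}.\end{cases}$$
This function is smooth, has the exact boundary values, and satisfies the first property. Its residual is $\zeta'(t)E$, which is supported in $W$. By the claim, the residual is at most $\nu$ for all large $N_j$. ∎

### D. Optimal Costs of the Hard Problems

Write $L_j=\Phi_\alpha^j(L)$. For $j\le k$, let $p_j$ attain the maximum that defines $\Phi_\alpha(L_{j-1})$. Let $p_{k+1}$ attain the maximum that defines $\Phi_0(L_k)$. Set
$$v_0=0,\qquad v_j=v_{j-1}+m_1(p_j,L_{j-1}).$$
For $j\le k$ we then have
$$v_j+L_j=v_{j-1}+m_\alpha(p_j,L_{j-1})\le v_{j-1}+L_{j-1}\le L.\tag{16}$$
Let $h_j^0$ be the function of period one that equals $0$ on $[0,p_j)$ and $1$ on $[p_j,1)$.

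**Lemma 13.** *For every $\eta>0$, one can choose $\rho,h_1,\dots,h_{k+1}$ and $N_*$ so that the following holds whenever all $N_j\ge N_*$.*

*(i) For the constant seeds $\theta_k=0$ and $\theta_k=1$, the value $V^*(x_0)$ is within $\eta$ of $v_k$ and $v_k+L_k$, respectively.*

*(ii) For the constant seed $\theta_{k+1}=0$, we have $V^*(x_0)\le v_{k+1}+\eta$. Moreover, every admissible control satisfies*
$$J(x_0,u)\ge v_k+L_k\,\mathbb E\big[h_{k+1}^0(N_{k+1}y)\big]-\eta,$$
*where $y$ is the first coordinate of $z_{k+1}$ at time $1$.*

*Proof.* First replace $\rho$ by $1$ and $h_j$ by $h_j^0$ in (14), and call the resulting cost $\phi^0$. Every $\theta_j$ now lies in $\{0,1\}$ and is known at time $t_j$. Without control, the event $\theta_{j-1}=0$ has a conditional probability $p_j'$ that depends only on $N_j$ and $p_j$. The Riemann–Lebesgue lemma gives $p_j'\to p_j$ as $N_j\to\infty$.

The Boué–Dupuis formula [23] states that a bounded Borel functional $F$ of a Brownian path on a finite interval satisfies
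$$\inf_v\mathbb E\Big[F\Big(\omega+\int_0^\cdot v\,dt\Big)+\tfrac12\int|v|^2dt\Big]=-\log\mathbb Ee^{-F(\omega)},$$
where the infimum may be taken over bounded progressive controls.

Suppose the optimal remaining cost at time $t_{j-1}$ is $a$ when $\theta_{j-1}=0$, and $a+\Delta$ when $\theta_{j-1}=1$. Apply the formula to the relevant coordinate of $z_j$. The optimal remaining cost at time $t_j$ is
$$a+m_1(p_j',\Delta)\ \text{ if }\theta_j=0,\qquad a+m_\alpha(p_j',\Delta)\ \text{ if }\theta_j=1.$$
For $\alpha=0$, the second expression is just the uncontrolled expectation. Backward induction, (16) and continuity prove (i) and (ii) for $\phi^0$, with error $\eta/2$, once $N_*$ is large.

It remains to smooth the cost. Choose $\rho=1$ outside a set of area at most $\mu$. Choose $h_j=h_j^0$ outside a set of length at most $\mu$ in each period. Since the $N_j$ are integers, the set $\{\phi\ne\phi^0\}$ has volume at most $3(k+1)\mu$. The uncontrolled terminal state has a bounded density. Hence this set has uncontrolled probability at most $C\mu$, with $C$ independent of the $N_j$.

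Suppose a control satisfies $\frac12\mathbb E\int|u|^2dt\le L$. By Girsanov's theorem, its terminal law has relative entropy at most $L$ with respect to the uncontrolled law. For $C\mu<1$, the entropy inequality gives
$$\mathbb P\big(\phi(x_T)\ne\phi^0(x_T)\big)\le\frac{L+\log2}{\log(1/(C\mu))}.$$
For small $\mu$, smoothing therefore changes the cost of every such control by at most $\eta/2$.

Any other control costs more than $L$ for both terminal costs. It is worse than $u=0$, and by (16) it satisfies the inequality in (ii) automatically. ∎

*Proof of Theorem 11(b).* Apply Lemma 13 with $\eta/3$, and then apply Lemma 12. The seeds $\theta_k=0$ and $\theta_k=1$ produce the same records at $x_0$, and hence the same interval. That interval contains both optimal costs, so its length is at least $L_k-\eta$.

For the controller, take $\theta_{k+1}=0$. Each choice of $N_{k+1}$ defines a seed of level $k$. By Lemma 12, the records on $\{t\le1\}$ do not depend on $N_{k+1}$, and so neither does the controlled law of $y$. This law has a density, by Girsanov's theorem. Consequently
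$$\mathbb E\big[h_{k+1}^0(N_{k+1}y)\big]\to1-p_{k+1}\quad\text{as }N_{k+1}\to\infty.$$
For large $N_{k+1}$, Lemma 13(ii) gives
$$J(x_0,u)-V^*(x_0)\ge m_0(p_{k+1},L_k)-m_1(p_{k+1},L_k)-\eta=\Phi_0(L_k)-\eta.\qquad∎$$

### E. The Number of Rounds

**Corollary 14.** *Consider all systems in setting (H) that satisfy Assumption 1 with $\alpha=0$ and come with a bracket of width at most $L$, where $L\ge2$. For $0<\epsilon\le\frac14$, the worst-case number of rounds that pointwise schemes need to guarantee excess cost at most $\epsilon$ is*
$$(1+o(1))\frac L{\log L}+\log_2\log\frac1\epsilon+O(1).$$
*The term $o(1)$ tends to zero as $L\to\infty$, independently of $\epsilon$, and the term $O(1)$ is bounded by an absolute constant. The upper bound is achieved by static feedback, and it also holds in setting (E) with exact solves.*

*Proof.* Let $k_*$ be the least $k$ with $\Phi_0^k(L)\le\epsilon$. By Corollary 6, Proposition 9 and Theorem 11, $k_*+1$ rounds suffice and $k_*-1$ rounds are necessary.

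The formula in Proposition 4 shows that $\Gamma-\Phi_0(\Gamma)$ is positive for $\Gamma>0$, and equals $\log\Gamma+1+o(1)$ as $\Gamma\to\infty$. Descending from $L$ to $L/\log^2L$ therefore takes $(1+o(1))L/\log L$ steps. Descending from there to $1$ takes $O(L/\log^2L)$ further steps.

The first iterate not exceeding $1$ lies in $[\Phi_0(1),1]$. On $(0,1]$ we have $c\Gamma^2\le\Phi_0(\Gamma)\le\Gamma^2/8$ for an absolute constant $c>0$, because $\Phi_0(\Gamma)/\Gamma^2\to1/8$ as $\Gamma\to0$. The remaining steps thus number $\log_2\log(1/\epsilon)+O(1)$. ∎

## VI. NUMERIC EXAMPLE

Consider the system
$$dx^1=\sin(x^2)\,dt+d\omega^1,\qquad dx^2=(\sin(x^1)+u)\,dt+d\omega^2$$
on any finite horizon. Take $R=1$, $q=0$, and a smooth terminal cost with values in $[0,10]$. The first state is noisy and unactuated, so no control penalty satisfies the matching condition. Assumption 1 holds with $\lambda=1$ and $\alpha=0$.

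The table lists the bound of Corollary 6 without its arbitrarily small slack. The entries are rounded evaluations of the formula for $\Phi_0$, not simulation results.

| Linear solves $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\Phi_0^k(10)$ | 10 | 6.70 | 3.80 | 1.53 | 0.284 | 0.0101 | $1.3\times10^{-5}$ | $2.0\times10^{-11}$ |

The same table applies in any dimension to any system in setting (E) or (H) that satisfies Assumption 1 with $\lambda=1$ and has a bracket of width $10$. By Theorem 11, no pointwise scheme improves an entry uniformly over that class.

## VII. CONCLUSION

For the smooth systems considered here, in which every actuated direction is noisy, the cost of violating the matching condition is governed by one scalar recursion, $L\mapsto\Phi_\alpha(L)$. Each step requires one linear system of two equations on the original state space. It gives certified bounds on the value function and a static feedback. On finite horizons, no pointwise scheme has a better worst-case guarantee after any number of rounds.

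Three questions remain open. The results count linear solves and do not bound the numerical cost of each, and the derivatives of the iterates can grow as the slack is reduced. Degree bounds for a sum of squares implementation would therefore be useful. The hard systems have dimension growing with $k$, so the optimal rate in a fixed dimension is not determined. Finally, systems with noise-free actuated directions, including the deterministic systems mentioned in [1], lie outside Assumption 1.
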